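# THE EXACT EXPRESSIVITY OF ONE QUATERNIONIC STATE SPACE LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quaternionic state-space models (SSMs) update their state through input-dependent 4D rotations. One such layer is known to track $A_5$ and to fail on $S_5$. More generally, it tracks a group exactly when that group is a quotient of a finite group of block rotations, but this criterion does not identify the groups in question. In this work, we identify them. One layer can track a finite group $G$ if and only if squares commute in every Sylow subgroup of $G$ and $G/Z(G)$ embeds in a direct product of copies of $A_5$, copies of $S_4$, and a group in which squares commute. We further show that every obstruction is visible on two elements, so that a fixed finite list of two-letter identities decides whether a group can be tracked. Finally, for every alphabet size, we determine the exact number of blocks beyond which a layer gains no further groups. For a purely quaternionic layer, this number is 35 for two tokens and 2009 for three.

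## 1 INTRODUCTION

The word problem of a finite group is a standard test of what a recurrent state can hold (Liu et al., 2023; Merrill et al., 2024). For complex diagonal SSMs at finite precision, the outcome is fully understood: one layer tracks precisely the abelian groups (Shakerinava et al., 2026). This answer is a property of the group alone, and it is checked on pairs of elements through the identity $xy=yx$.

Icosian (Anonymous, 2026) adds blocks that rotate in $\mathrm{SO}(4)$. Its main theorem gives two bounds: one layer tracks all finite subgroups of $\mathrm{SO}(4)$, and no single layer tracks $S_5$. Jia (2026) narrows the gap by classifying the perfect groups that can be tracked and proving three obstructions for general groups. These obstructions are not complete. As we show, a group of order 48 avoids all three and still cannot be tracked.

In this work, we close the gap for all finite groups. Our contributions are the following:

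- **Classification.** We give a necessary and sufficient condition for tracking in terms of the Sylow subgroups and the central quotient of the group.
- **Two-Token Test.** We prove that a group can be tracked whenever its two-generated subgroups can. It follows that finitely many two-letter identities play the role that $xy=yx$ plays for diagonal layers.
- **Exact Saturation Width.** For every $k$, we determine exactly which numbers of complex and quaternionic blocks suffice for all trackable groups on $k$ tokens.

## 2 PRELIMINARIES

We recall the tracking model and then fix the group-theoretic notation.

### 2.1 Tracking with One Layer

We work in the setting of Anonymous (2026, Section 3.5 and Appendix D.5), which retains the rotations of the recurrence and sets aside its decay and input term. A layer with *layout* $(n_{\mathbb C},n_{\mathbb H})$ assigns to each token $\kappa$ a rotation
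$$\rho(\kappa)\in \mathrm{SO}(2)^{n_{\mathbb C}}\times\mathrm{SO}(4)^{n_{\mathbb H}}.$$
The tokens form a generating set $\Sigma$ of a finite group $G$. For a word $\omega=(\kappa_1,\dots,\kappa_T)$, put $\rho(\omega)=\rho(\kappa_T)\cdots\rho(\kappa_1)$ and $g(\omega)=\kappa_T\cdots\kappa_1$.

**Definition 1** (Tracking). *The layer tracks $G$ if $\rho(\Sigma^*)$ is finite and $g(\omega)$ is a function of $\rho(\omega)$. We call $G$ trackable if some layer tracks it.*

A *section* of a group is a quotient of a subgroup. A *finite section* is a quotient of a finite subgroup. We assume throughout that the embedding dimension is at least $6n_{\mathbb H}+n_{\mathbb C}+1$.

**Proposition 1** (Division Criterion; Anonymous, 2026, Propositions 6 and 7). *Some layer with layout $(n_{\mathbb C},n_{\mathbb H})$ tracks $G$ if and only if $G$ is a finite section of $\mathrm{SO}(2)^{n_{\mathbb C}}\times\mathrm{SO}(4)^{n_{\mathbb H}}$.*

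The cited construction realizes arbitrary token rotations by choosing linearly independent projections for the quaternions and the step size. One more independent projection per complex block realizes arbitrary angles there as well.

### 2.2 Finite Groups of Quaternions

Let $S^3$ be the group of unit quaternions. Then $\mathrm{SO}(4)\cong(S^3\times S^3)/\{\pm(1,1)\}$. Hence $S^3$ embeds in $\mathrm{SO}(4)$, and $\mathrm{SO}(4)/\{\pm I\}\cong\mathrm{SO}(3)\times\mathrm{SO}(3)$. By Proposition 1, the trackable groups are the sections of finite direct products of finite subgroups of $S^3$. This class is closed under sections and finite direct products.

A finite subgroup of $S^3$ is of one of two kinds (Conway & Smith, 2003). The *axial* groups are the cyclic and binary dihedral groups. The squares of an axial group lie in one circle subgroup, which contains $-1$. The *polyhedral* groups are $2T$, $2O$ and $2I$, whose quotients by $\{\pm1\}$ are $A_4$, $S_4$ and $A_5$.

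For a group $X$, let $\mathrm{Sq}(X)$ be the subgroup generated by all squares, and put
$$W(X):=[\mathrm{Sq}(X),\mathrm{Sq}(X)].$$
Thus $W(X)=1$ means that *squares commute* in $X$. A surjection $X\to Y$ maps $W(X)$ onto $W(Y)$. Axial groups have $W=1$, while $W(2T)=W(2O)=Q_8$ and $W(2I)=2I$.

## 3 THE GROUPS TRACKED BY ONE LAYER

We first classify the trackable groups and then count the blocks needed to reach all of them. The proofs are in Appendix A.

### 3.1 Classification

**Theorem 1** (Exact Expressivity of One Layer). *There is a finite list of pairs $(u_j,v_j)$ of words in two letters, without inverses, such that the following are equivalent for every finite group $G$.*

*(a) $G$ is trackable.*

*(b) Squares commute in every Sylow subgroup of $G$, and $G/Z(G)$ embeds in $A_5^r\times S_4^s\times D$ for some $r,s\ge0$ and some finite group $D$ in which squares commute.*

*(c) Every subgroup of $G$ generated by two elements is trackable.*

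*(d) $u_j(x,y)=v_j(x,y)$ for all $j$ and all $x,y\in G$.*

The number two in (c) is optimal, since every cyclic group is trackable.

**Examples.** Condition (b) admits every finite extension of an abelian group by an elementary abelian 2-group, such as $C_m\wr C_2^r$. In the other direction, suppose that $G$ has trivial centre and a unique minimal normal subgroup. An embedding of $G$ in a product is then injective on one coordinate. So $G$ is trackable only if it embeds in $A_5$ or $S_4$, or its squares commute.

This excludes $S_5$. It also excludes $(C_4\times C_4)\rtimes C_3$, with $C_3$ acting without nontrivial fixed points. The latter group has abelian Sylow subgroups, no nontrivial normal subgroup of odd order, and commuting thirtieth powers. It therefore avoids the three obstructions of Jia (2026), which we recall in Section 4.

Condition (d) bounds the length at which a failure must appear.

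**Corollary 1** (Uniform Failure Length). *There is an absolute constant $T_0$ with the following property. If $G$ is not trackable and $\Sigma=G$, there are words $\omega,\omega'$ of length at most $T_0$, over the same two tokens, such that $g(\omega)\ne g(\omega')$ and yet $\rho(\omega)=\rho(\omega')$ in every layer with $\rho(\Sigma^*)$ finite.*

The classification also settles the case of 3D rotations.

**Corollary 2** (Three-Dimensional Blocks). *A finite group is a finite section of a power of $\mathrm{SO}(3)$ if and only if it embeds in some $A_5^r\times S_4^s\times D$, where $D$ is a finite group in which squares commute.*

### 3.2 Saturation Width

Even on two tokens there are infinitely many trackable groups. Nevertheless, one fixed layout reaches all of them. For $k\ge1$, define
$$
\begin{aligned}
p_I(k)&=\tfrac1{120}\big(60^k-5\cdot12^k-6\cdot10^k-10\cdot6^k+20\cdot3^k+60\cdot2^k-60\big),\\
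p_O(k)&=\tfrac12(k-1)(2k-1)(2^k-1)(3^{k-1}-1),\\
p_T(k)&=\tfrac12(k-1)^2(3^k-1),
\end{aligned}
$$
and put $p(k)=p_I(k)+p_O(k)+p_T(k)$ and $\tau(k)=(k-1)2^k+1$.

**Theorem 2** (Exact Saturation Width). *Every trackable group with $k$ generators is tracked by some layer with layout $(n_{\mathbb C},n_{\mathbb H})$ if and only if*
$$n_{\mathbb H}\ \ge\ p(k)+\left\lceil\frac{\tau(k)-\min(n_{\mathbb C},k)}{2}\right\rceil.\tag{1}$$
*A single trackable group $G_k$ with $k$ generators defeats every layout that violates Equation 1.*

The term $p(k)$ counts independent polyhedral coordinates. Each carries a central sign, and a block retains at most one such sign. The term $\tau(k)$ counts axial coordinates, which fit two to a block. Table 1 lists the first values.

Table 1: **Saturation width.** The last two columns give the least $n_{\mathbb H}$ satisfying Equation 1.

| $k$ | $p_I$ | $p_O$ | $p_T$ | $\tau$ | $n_{\mathbb C}=0$ | $n_{\mathbb C}\ge k$ |
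|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 1 | 1 | 0 |
| 2 | 19 | 9 | 4 | 5 | 35 | 34 |
| 3 | 1668 | 280 | 52 | 17 | 2009 | 2007 |

## 4 RELATED WORK

**State Tracking with Rotations.** Anonymous (2026) proves Proposition 1 and derives from it the two bounds that we sharpen. Shikder et al. (2026) give a quotient criterion for compact recurrences with continuous readouts. Rochau (2026) characterizes continuous stacks through subgroup chains and quotients of finite orthogonal groups. These criteria ask whether a suitable matrix group exists. Theorem 1 answers that question for quaternionic layers.

The closest work is Jia (2026). It proves the division criterion for $\mathrm{SO}(3)$ and $\mathrm{SU}(2)$ heads with decay and o-minimally definable readouts, without assuming finitely many states. Theorem 1 and Corollary 2 therefore classify the groups tracked in that model as well. Jia also classifies the perfect targets and gives head counts for particular families. The three obstructions proved there require that odd Sylow subgroups be abelian, that squares centralize normal subgroups of odd prime-power order, and that thirtieth powers commute up to central signs. We recover the first two, and the perfect case, within our proof. The new parts are the complete structure of the solvable radical, its detection on two generators, and the saturation width.

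**Varieties of Groups.** The identities of a single finite group have a finite basis (Oates & Powell, 1964), and two-variable bases are known for $S_4$ and $A_5$ (Cossey et al., 1969; Bryant & Powell, 1969). The trackable groups have unbounded exponent, so those results do not cover them. Varieties generated by dihedral groups are a classical subject (Kovács, 1989), and we claim no novelty for the qualitative part of Lemma 1. Our counts use the Eulerian functions of Hall (1936) and the complement-counting method of Gaschütz (1959).

## 5 CONCLUSION

We have determined which finite groups one quaternionic layer can track. As for diagonal layers, the answer is a structural property of the group that can be tested on pairs of elements. For each alphabet size, expressivity stops growing at an explicit number of blocks, and this number cannot be lowered.

**Limitations.** Our results concern one layer without the input term. The identities of Theorem 1(d) come from a finite presentation of a specific group; we do not write them out or estimate $T_0$. Theorem 2 is a worst-case statement, and individual groups may need far fewer blocks.

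## A PROOFS

**Conventions.** Modules are finite, over $\mathbb F_2$, and written additively. A *Klein module* is an irreducible module of order four. The acting group induces $C_3$ or $\mathrm{GL}_2(\mathbb F_2)=S_3$ on it, and is transitive on its nonzero vectors. We write $\nu$ for the quadratic form on a Klein module that equals 1 on every nonzero vector. Throughout, $F$ is the free group of rank $k$, and $p=p(k)$, $\tau=\tau(k)$.

**Preliminaries.** Besides the theorems of Sylow, Maschke, Jordan–Hölder and Schur–Zassenhaus, we use five published facts.

- **(F1)** Let $B$ act on a group $P$ of prime-power order coprime to $|B|$. Then $P=[P,B]\,C_P(B)$ and $[P,B,B]=[P,B]$. The product is direct if $P$ is abelian. If $B$ acts trivially on a normal subgroup and on the quotient by it, then it acts trivially on $P$ (Aschbacher, 2000, Section 24).
- **(F2)** For a prime $\ell$, a normal subgroup of a finite group that centralizes all chief factors of $\ell$-power order has a normal $\ell$-complement (Huppert, 1967, VI.5.4).
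- **(F3)** The universal central extension of $A_5^r$ is $(2I)^r$. Thus every perfect central extension of $A_5^r$ is a quotient of $(2I)^r$, and automorphisms of $A_5$ lift to $2I$ (Aschbacher, 2000, Section 33).
- **(F4)** $F$ has exactly $p_I(k)$ normal subgroups with quotient $A_5$, and it maps onto the direct product of these quotients (Hall, 1936).
- **(F5)** Every finite simple group is generated by two elements (Aschbacher & Guralnick, 1984). This rests on the classification of finite simple groups.

Two consequences recur. First, commutators and elements of odd order lie in $\mathrm{Sq}(X)$. So for a normal 2-subgroup $P$ and a subgroup $B$ of odd order in a finite group $X$, (F1) gives
$$[P,B]=[P,B,B]\le W(X).\tag{2}$$

Second, let $B\trianglelefteq Y$ have odd order, and let $V$ be a $Y$-module with $C_V(B)=0$. Then
$$\text{every complement to }V\text{ in }V\rtimes Y\text{ equals }vYv^{-1}\text{ for some }v\in V.\tag{3}$$
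Indeed, if $Y_1$ is a complement, Schur–Zassenhaus lets us conjugate $Y_1\cap VB$ to $B$ by an element of $V$. The conjugated complement then normalizes $B$, and the normalizer of $B$ is $C_V(B)Y=Y$.

### A.1 Constructing Trackable Groups

**Lemma 1** (Axial Coordinates). *For every subgroup $B$ of finite index in $F$, there is a homomorphism $\delta\colon F\to\mathrm{SO}(2)^k\times\mathrm{SO}(3)^{\tau-k}$ with finite image and $\ker\delta\le B\,W(F)$. In particular, every finite group in which squares commute is a finite section of a power of $\mathrm{SO}(3)$, and so is trackable.*

*Proof.* The subgroup $R=\mathrm{Sq}(F)$ has index $2^k$, so it is free of rank $\tau$ by Schreier's formula. Hence $R/W(F)\cong\mathbb Z^\tau$. The elementary abelian 2-group $F/R$ acts on this lattice by conjugation. Therefore $\mathrm{Hom}(R,\mathbb Q)$ has a basis $\lambda_1,\dots,\lambda_\tau$ with
$$\lambda_j(wxw^{-1})=\chi_j(w)\lambda_j(x)\qquad(w\in F,\ x\in R),$$
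for characters $\chi_j\colon F\to\{\pm1\}$. We take the first $k$ basis elements to be the restrictions of the exponent sums $\theta_1,\dots,\theta_k\colon F\to\mathbb Z$, with $\chi_j=1$.

Choose coset representatives $t_e$ for $e\in F/R$, and for $j>k$ put
$$\theta_j(w)=2^{-k}\sum_e\chi_j(wt_e)\,\lambda_j\big(t_{we}^{-1}\,w\,t_e\big).$$
For $w\in R$, every summand equals $\lambda_j(w)$, so $\theta_j$ extends $\lambda_j$. The factorization $t_{vwe}^{-1}vwt_e=(t_{vwe}^{-1}vt_{we})(t_{we}^{-1}wt_e)$ gives
$$\theta_j(vw)=\theta_j(v)+\chi_j(v)\theta_j(w).$$

For an even integer $m>0$, the maps $t\mapsto\chi_j(w)t+\theta_j(w)$ thus define an isometric action of $F$ on the circle $\mathbb R/m\mathbb Z$. This is a homomorphism to $\mathrm O(2)\le\mathrm{SO}(3)$, with values in $\mathrm{SO}(2)$ when $j\le k$. Its image is finite, since the values of $\theta_j$ are integer combinations of its rational values on the generators. Let $\delta$ be the product of these $\tau$ homomorphisms.

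An element $w\in\ker\delta$ has even exponent sums, so $w\in R$ and $(\lambda_j(w))_j\in m\mathbb Z^\tau$. The map $(\lambda_j)_j$ has kernel $W(F)$ and sends $B\cap R$ to a lattice of full rank in $\mathbb Q^\tau$. Choose $m$ so that this lattice contains $m\mathbb Z^\tau$. Then $w\in B\,W(F)$.

For the last statement, take $B$ to be the kernel of a surjection from a free group onto the given group. This kernel contains $W(F)$. □

**Lemma 2** (Invariant Quadratic Forms). *Let $M=\bigoplus_V V^{m_V}$ be a direct sum of Klein modules of a group $N$, where the $V$ are pairwise non-isomorphic. The $N$-invariant quadratic forms on $M$ are spanned by the forms $\nu\circ\lambda$, with $\lambda$ an epimorphism from $M$ onto a Klein module. Their space has dimension*
$$\sum_V\Big(m_V+e_V\binom{m_V}{2}\Big),\qquad e_V:=\dim_{\mathbb F_2}\mathrm{End}_N(V).$$
*Here $e_V=2$ if $N$ induces $C_3$ on $V$, and $e_V=1$ if it induces $S_3$.*

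*Proof.* Write $M=\bigoplus_iM_i$ with each $M_i$ irreducible. An invariant quadratic form is uniquely a sum of invariant quadratic forms on the $M_i$ and invariant bilinear pairings $M_i\times M_j\to\mathbb F_2$ for $i<j$.

By transitivity, an invariant form on $M_i$ is $0$ or $\nu$. The polarization $\beta$ of $\nu$ is nondegenerate, so the invariant pairings are exactly the maps $\beta(x,\varphi y)$ with $\varphi\in\mathrm{Hom}_N(M_j,M_i)$. This gives the dimension. If $\varphi\neq0$, then $\varphi$ is an isomorphism, and
$$\beta(x,\varphi y)=\nu(x+\varphi y)+\nu(x)+\nu(\varphi y)$$
is a sum of three forms of the required kind. □

**Definition 2** (Standard Form). *A finite group $S$ is in standard form if $S=UN$ for a normal 2-subgroup $U$ and a subgroup $N$ such that, with $\Phi=\mathrm{Sq}(U)$ and $M=U/\Phi$:*

1. *$W(N)=1$;*
2. *$\Phi=U\cap N$, and $\Phi$ is elementary abelian and central in $S$;*
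3. *$M$ is a direct sum of Klein $N$-modules, and $C_M(A)=0$ for some $A\trianglelefteq N$ of odd order.*

In this situation $S/\Phi=M\rtimes(N/\Phi)$. Moreover $U=W(S)$. Indeed, the first condition gives $W(S)\le U$, Equation 2 gives $W(S)\Phi=U$, and $\Phi$ is the Frattini subgroup of $U$.

**Lemma 3** (Standard Form Suffices). *A group $S$ in standard form is trackable, and $S/Z(S)$ embeds in some $S_4^s\times D$ with $W(D)=1$.*

*Proof.* **Step 1: one quaternion group.** Let $\tilde S_3\le2O$ be the preimage of a subgroup $S_3\le S_4$. It acts on $Q_8$ by conjugation through $S_3$, inducing the full linear group of $Q_8/\{\pm1\}$. The group $Q_8\rtimes\tilde S_3$ embeds in $2O\times\tilde S_3$ by $(u,t)\mapsto(ut,t)$. Its quotient $Q_8\rtimes S_3$ is therefore trackable.

**Step 2: a trackable model of $U$.** Let $\Lambda$ be the set of quotient maps $\lambda\colon M\to V_\lambda$ by maximal submodules. Identify each $V_\lambda$ with $Q_8/\{\pm1\}$. Then $N\to\mathrm{GL}(V_\lambda)=S_3$ makes $N$ act on a copy of $Q_8$.

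The module $M$ embeds in $\prod_\lambda V_\lambda$. Let $\hat U\le Q_8^\Lambda$ be its preimage, a central extension of $M$ by $\hat\Phi=\{\pm1\}^\Lambda\cong\mathbb F_2^\Lambda$. The group $\hat U\rtimes N$ embeds in $(Q_8\rtimes S_3)^\Lambda\times N$. It is trackable by Step 1 and Lemma 1.

**Step 3: a homomorphism $\hat U\to U$.** Squaring in $U$ and in $\hat U$ induces $N$-invariant quadratic maps $q\colon M\to\Phi$ and $\hat q\colon M\to\hat\Phi$, where $\hat q=(\nu\circ\lambda)_\lambda$. Applying Lemma 2 to each coordinate of $q$ gives a linear map $f\colon\hat\Phi\to\Phi$ with $q=f\circ\hat q$. Commutators are the polarizations of these maps, so $f$ matches them too.

The group $\hat U$ has a presentation consisting of the central elementary abelian subgroup $\hat\Phi$ and lifts of a basis of $M$, with their squares and commutators prescribed. Sending these lifts to any corresponding lifts in $U$ therefore extends $f$ to a homomorphism $\hat U\to U$ that induces the identity on $M$. The set $\mathcal H$ of all such extensions is an affine space over $\mathrm{Hom}(M,\Phi)$.

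**Step 4: equivariance.** The group $N$ acts affinely on $\mathcal H$ by conjugation. Since $|A|$ is odd, averaging gives an $A$-fixed point $h\in\mathcal H$. It is unique: the difference of two fixed points is an $A$-invariant map $M\to\Phi$, and such a map vanishes on $[M,A]=M$. As $A$ is normal in $N$, all of $N$ fixes $h$.

Hence $(u,y)\mapsto h(u)y$ is a homomorphism $\hat U\rtimes N\to S$. It is surjective because $U=h(\hat U)\Phi$ and $\Phi\le N$. So $S$ is trackable.

**Step 5: the central quotient.** The normalizer of the image of $A$ in $M\rtimes(N/\Phi)$ is $N/\Phi$. Hence $\Phi\le Z(S)\le N$, and $S/Z(S)=M\rtimes(N/Z(S))$. If $M=\bigoplus_{i=1}^sM_i$ with Klein summands, this group embeds in
$$\prod_{i=1}^s\big(M_i\rtimes\mathrm{GL}(M_i)\big)\times N/Z(S)\ \cong\ S_4^s\times N/Z(S).\qquad\square$$

### A.2 Recovering the Structure from Two Generators

We next isolate a property implied by each of conditions (a) and (b).

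**Definition 3** (Admissible Group). *A finite group $X$ is admissible if squares commute in its Sylow subgroups and $W(X/Z(X))$ is a product of minimal normal subgroups of $X/Z(X)$, each isomorphic to $C_2^2$ or $A_5$.*

The empty product is allowed. By Jordan–Hölder, every minimal normal subgroup inside such a product is itself isomorphic to $C_2^2$ or $A_5$.

**Lemma 4** (Sections Are Admissible). *(i) If $Y$ is a section of a finite group $A_5^r\times S_4^s\times D$ with $W(D)=1$, then $W(Y)$ is a product of minimal normal subgroups of $Y$ isomorphic to $C_2^2$ or $A_5$. (ii) If $G$ satisfies (a) or (b) of Theorem 1, every section of $G$ is admissible.*

*Proof.* **Part (i).** The conclusion passes to quotients, so let $Y$ be a subgroup, with coordinate projections $Y_i$. Each $Y_i$ either has commuting squares or is $A_4$, $S_4$ or $A_5$. Thus $W(Y_i)$ is trivial, or it is a minimal normal subgroup $C_2^2$ or $A_5$ of $Y_i$.

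The kernels $K_i$ of the surjections $W(Y)\to W(Y_i)$ intersect trivially. Keep a minimal subfamily with this property, taking intersections inside $W(Y)$. For each remaining $i$, the subgroup $\bigcap_{j\ne i}K_j$ is nontrivial, is normal in $Y$, and injects into $W(Y_i)$. It therefore maps isomorphically onto $W(Y_i)$ and is minimal normal in $Y$. Since $W(Y)$ embeds in the product of the remaining $W(Y_i)$, it is the direct product of these subgroups.

**Part (ii).** Suppose that $G$ satisfies (b), and let $X$ be a section. The Sylow condition passes to $X$. Also $X/Z(X)$ is a section of $G/Z(G)$, so (i) applies. Finally, a finite product of finite subgroups of $S^3$ satisfies (b), and every trackable group is a section of such a product. □

**Proposition 2** (Two-Generator Structure Theorem). *Suppose that every two-generated section of a finite group $G$ is admissible. Then the solvable radical $S$ of $G$ is in standard form, and $G=ES$, where $E$ is a perfect central extension of some $A_5^r$ and $[E,S]=1$.*

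*Proof.* The hypothesis passes to sections of $G$. It implies that squares commute in every Sylow subgroup, so those of odd order are abelian.

**Step 1: two local rules.** We claim that the following hold in every section of $G$.

- **(R1)** If $g$ normalizes an $\ell$-subgroup $Q$, with $\ell$ an odd prime, then $g^2$ centralizes $Q$.
- **(R2)** If $a$ has odd order and normalizes a 2-subgroup $P$, then $a^3$ centralizes $P$ and $a$ centralizes $\mathrm{Sq}(P)$.

For (R1), take $x\in Q$ and put $X=\langle g,x\rangle$ and $Q_0=Q\cap X$. Bars denote images in $X/Z(X)$. By admissibility, $\bar Q_0\cap W(\bar X)=1$. All elements of $Q_0$ are squares, so
$$[Q_0,g^2]\le Q_0\cap W(X)\le Z(X).$$
By (F1), the $\ell'$-part of $g^2$ centralizes $Q_0$. So does the $\ell$-part, which lies with $Q_0$ in an abelian Sylow subgroup.

For (R2), take $u\in P$ and put $X=\langle a,u\rangle$ and $P_0=P\cap X$. Since $X/P_0$ is cyclic, $W(\bar X)\le\bar P_0$. By admissibility, $W(\bar X)$ is a sum of Klein modules. These are central in $\bar P_0$, being minimal normal subgroups inside a normal 2-subgroup. By (F1) and Equation 2,
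$$\bar P_0=W(\bar X)\,\overline{C_{P_0}(a)}.$$
The element $a^3$ acts trivially on every Klein module, hence on $\bar P_0$, and hence on $P_0$ by (F1). Writing $\bar u=w\bar c$ in the displayed product gives $\bar u^2=\bar c^2$. Thus $u^2\in c^2Z(X)$ commutes with $a$.

**Step 2: the quotient $G/S$.** Let $T^t$ be a minimal normal subgroup of $G/S$, with $T$ non-abelian simple. By (F5), $T$ is admissible, so $T=A_5$.

Let $Q=C_5^t$ be a Sylow 5-subgroup of $T^t$. By (R1), its normalizer in $G/S$ induces on $Q$ a group of exponent two, which is abelian. This group contains the inversion of each single coordinate, so it preserves each coordinate line. By the Frattini argument, $G/S$ then normalizes each factor of $T^t$. Hence $t=1$.

In $\mathrm{Aut}(A_5)=S_5$, the normalizer of $Q$ induces an automorphism of order four. So $G/S$ induces only inner automorphisms on each minimal normal subgroup, and thus on its socle. The socle has trivial centralizer. Therefore $G/S=A_5^r$.

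**Step 3: splitting off $E$.** An element of 5-power order is both the square and the cube of powers of itself. By (R1) and (R2), it centralizes every chief factor of $G$ inside $S$.

Let $E$ be the last term of the derived series of the subgroup generated by all such elements. Then $E$ is perfect and normal, $G=ES$, and $[S,E,\dots,E]=1$ for sufficiently many copies of $E$. The three subgroups lemma gives $[S,E]=[S,[E,E]]\le[S,E,E]$. Iterating, $[S,E]=1$. In particular, $E\cap S$ is central in $E$, and $E/(E\cap S)=A_5^r$.

**Step 4: the factorization $S=UN$.** By (R1), $\mathrm{Sq}(S)$ centralizes all chief factors of $S$ of odd order. By (F2), it has a normal $\ell$-complement for every odd $\ell$. The intersection of these complements is a normal Sylow 2-subgroup $P$ of $\mathrm{Sq}(S)$ with nilpotent quotient. Hence $\mathrm{Sq}(S)=P\rtimes A$, where $A$ is abelian of odd order.

Put $N=N_S(A)$ and $U=[P,A]$. The Frattini argument gives $S=PN$, so $U$ is normal in $S$. By (F1), $U=[U,A]$ and $S=UN$.

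We have $A\le\mathrm{Sq}(N)\le N\cap\mathrm{Sq}(S)=C_P(A)\times A$. Therefore $\mathrm{Sq}(N)\cong A\times\mathrm{Sq}(N/A)$. Since $N/A$ is a 2-group and a section of $G$, its squares commute. Hence $W(N)=1$.

By (R2), $A$ centralizes $\Phi=\mathrm{Sq}(U)$. The normal subgroup $C_S(\Phi)$ then contains $[U,A]=U$. By (F1), $A$ has no nontrivial fixed point on $U/U'$, so
$$C_U(A)\le U'\le\Phi\le C_U(A).$$
Thus $\Phi=U'=C_U(A)=U\cap N$, and $M=U/\Phi$ satisfies $C_M(A)=0$. Since $[u,v]^2=[u^2,v]=1$ in $U$, the group $\Phi$ is elementary abelian.

It remains to show that $M$ is a sum of Klein modules and that $N$ centralizes $\Phi$. We use the same names for elements and subgroups of $N$ and for their images in $S/\Phi=M\rtimes(N/\Phi)$.

**Step 5: invariant components.** By (R2), $A$ acts on $M$ through an elementary abelian 3-group. Maschke's theorem gives
$$M=\bigoplus_JM_J,\qquad M_J=C_M(J),$$
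where $J$ runs over the subgroups of index three in $A$. Each $a\in A\setminus J$ satisfies $1+a+a^2=0$ on $M_J$. We show that every $M_J$ is $N$-invariant.

Take any $a\in A$ and $y\in N$. Put $Y=\langle a,y\rangle\le N/\Phi$ and $B=Y\cap A$. Let $V$ be a $Y$-composition factor of $M$ on which $B$ acts nontrivially, so that $C_V(B)=0$.

Each of the $|V|^2$ pairs $(va,v'y)$ with $v,v'\in V$ generates either $V\rtimes Y$ or a complement to $V$. A complement contains exactly one such pair, and by Equation 3 there are at most $|V|$ complements. Hence $V\rtimes Y$ is a two-generated section of $G$, and so is admissible.

Its minimal normal subgroup $V$ meets the centre trivially and lies in $W(V\rtimes Y)$ by Equation 2. Thus $|V|=4$, and $C_V(a)$ is $0$ or $V$.

It follows that $a$ and $yay^{-1}$ have the same fixed space on every $Y$-composition factor of $M$. Both elements lie in $B$, and as a $B$-module $M$ is the direct sum of these factors. Hence $C_M(a)=C_M(yay^{-1})=y\,C_M(a)$. So $M_J=\bigcap_{a\in J}C_M(a)$ is $N$-invariant.

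**Step 6: capturing three elements with two.** Fix $J$, elements $a\in A\setminus J$ and $y\in N$, and an element $u\in U$ with image $m\in M_J$. Put
$$X=\langle a,uy\rangle\le S,\qquad Y=\langle a,y\rangle\le N/\Phi.$$
Let $X_1\le M_J\rtimes Y$ be the image of $X$. It projects onto $Y$, so $M_1=X_1\cap M_J$ is a $Y$-submodule.

The image of $X_1$ in $(M_J/M_1)\rtimes Y$ is a complement. Since $a$ has no nonzero fixed vector on $M_J/M_1$, Equation 3 shows that this complement is some $vYv^{-1}$. It contains $a$, so $a$ fixes $v$, and $v=0$. Hence $m\in M_1$ and $X_1=M_1\rtimes Y$.

The group $W(X)$ lies in $U$ and maps onto $W(X_1)$, which equals $M_1$ by Equation 2. Since $X$ is admissible and solvable, $W(X)/(W(X)\cap Z(X))$ is a sum of Klein modules. The subgroup $W(X)\cap Z(X)$ commutes with $a$, so its image in $M_1$ is zero. We draw two conclusions.

First, $M_1$ is a sum of Klein $Y$-modules containing $m$. As $m$ was arbitrary, $M_J$ is a sum of Klein $\langle a,y\rangle$-modules.

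Second, choose $u'\in W(X)\cap u\Phi$ and $y'\in X\cap y\Phi$. Then $u^2=u'^2\in Z(X)$ commutes with $y'$. It also commutes with $\Phi$, and therefore with $y$.

**Step 7: conclusion.** The image of $N$ in $\mathrm{GL}(M_J)$, for $M_J\ne0$, is an extension of the image $C_3$ of $\langle a\rangle$ by a 2-group. Suppose that a 2-element $y\in N$ commutes with $a$ on $M_J$. It acts trivially on each Klein $\langle a,y\rangle$-summand, because $C_3$ is its own centralizer in $S_3$. Thus the image of $N$ is $C_3$ or $S_3$. It is generated by $a$ and one further element, so by Step 6, $M_J$ is a sum of Klein $N$-modules.

Let $b\colon M\times M\to\Phi$ be the commutator pairing, which is bilinear and $A$-invariant. For $m\in M_J$ and $m'\in M_{J'}$ with $J\ne J'$, choose $a\in J\setminus J'$. Then
$$b(m,m')=3\,b(m,m')=b\big(m,(1+a+a^2)m'\big)=0.$$
Hence $\Phi$ is generated by the squares of elements lying over the individual $M_J$. By Step 6, $N$ centralizes each of these squares. So $\Phi$ is central in $S$, and $S$ is in standard form. □

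### A.3 The Universal Trackable Group

Let $F_0$ be the intersection of the kernels of all homomorphisms from $F$ to $A_5$ or to $S_4$. It is normal of finite index, lies in $\mathrm{Sq}(F)$, and contains every sixtieth power. Every homomorphism from $F$ to a polyhedral group maps $F_0$ into $\{\pm1\}$.

**Proposition 3** (Polyhedral Coordinates). *There is a homomorphism $\pi\colon F\to(S^3)^p$, each coordinate having polyhedral image, with the following properties, where $K:=W(F)\cap\ker\pi$.*

*(i) Every homomorphism from $F$ to a trackable group kills $K$.*

*(ii) $\pi(F_0\cap W(F))=\{\pm1\}^p$.*

*(iii) Every finite quotient of $F/K$ is a finite section of $\mathrm{SO}(2)^k\times\mathrm{SO}(3)^{\tau-k}\times(S^3)^p$.*

*Proof.* A surjection from $F$ onto $A_4$, $S_4$ or $A_5$ lifts to the corresponding polyhedral group because $F$ is free. The lift is surjective, since every subgroup of $S^3$ of even order contains $-1$.

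**Step 1: the tetrahedral and octahedral maps.** Let $\Pi$ be the finite set of surjections from $F$ onto $2T$ or $2O$, and let $S$ be the image of $F$ under their product. This group is solvable and trackable. By Lemma 4 and Proposition 2, it is in standard form, and $U=W(S)$ is the image of $W(F)$. The group $F$ acts on $M=U/\Phi$ through $S/U\cong N/\Phi$.

Each $\sigma\in\Pi$ factors through $S$ and maps $U$ onto $Q_8$. It induces an epimorphism $\lambda_\sigma\colon M\to Q_8/\{\pm1\}$ onto a Klein $F$-module, with
$$\sigma(u^2)=(-1)^{\nu(\lambda_\sigma(u\Phi))}\qquad(u\in U).\tag{4}$$

**Step 2: multiplicities.** Let $V$ be any Klein $F$-module, with action $\alpha\colon F\to\mathrm{GL}(V)$. There are $4^k$ cocycles $c\colon F\to V$, as their values on the generators are arbitrary. Exactly four are coboundaries, and these vanish on $W(F)$.

For any other cocycle, the homomorphism $(c,\alpha)\colon F\to V\rtimes\alpha(F)$ is surjective by Equation 3. Its target is $A_4$ or $S_4$, so it lifts to some $\sigma\in\Pi$. The restriction of $c$ to $W(F)$ then factors through $M$ as the nonzero map $\lambda_\sigma$.

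Restriction is thus a linear map from cocycles to $\mathrm{Hom}_F(M,V)$ whose kernel consists of the coboundaries. It is surjective: given $\lambda$, the map
$$F\to M\rtimes(N/\Phi)\to V,\qquad(m,y)\mapsto\lambda(m),$$
is a cocycle restricting to $\lambda$. Hence every epimorphism $M\to V$ is some $\lambda_\sigma$, and $|\mathrm{Hom}_F(M,V)|=4^{k-1}$. The multiplicity of $V$ in $M$ is therefore $m_V=(2k-2)/e_V$.

Klein $F$-modules correspond to conjugacy classes of homomorphisms $F\to S_3$ with image $C_3$ or $S_3$. There are $(3^k-1)/2$ classes of the first kind. The number of the second kind is
$$\big(6^k-3^k-3(2^k-1)\big)/6=(2^k-1)(3^{k-1}-1)/2.$$
In Lemma 2, each class of the first kind contributes $(k-1)^2$, and each class of the second contributes $(k-1)(2k-1)$. The invariant quadratic forms on $M$ thus have dimension $s:=p_T(k)+p_O(k)$.

**Step 3: a basis of signs.** By Lemma 2 and Step 2, we can choose $\sigma_1,\dots,\sigma_s\in\Pi$ such that the forms $\nu\circ\lambda_{\sigma_j}$ are a basis. Since squares generate $\Phi$, Equation 4 shows that the characters $\sigma|_\Phi$ satisfy exactly the same linear relations as the forms $\nu\circ\lambda_\sigma$. The maps in $\Pi$ are jointly injective on $S$. Hence $(\sigma_j)_j$ restricts to an isomorphism $\Phi\to\{\pm1\}^s$.

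The map $(\sigma_j)_j$ is also injective on $U$. Indeed, if it kills $u$, it kills $u^2\in\Phi$, so $u^2=1$. By Equation 4, every $\lambda_\sigma$ then vanishes on $u\Phi$. Thus $u\in\Phi$, and $u=1$.

**Step 4: the icosahedral maps.** For each of the $t:=p_I(k)$ normal subgroups in (F4), choose a surjection $F\to A_5$ with that kernel and lift it to $2I$. The joint image in $(2I)^t$ covers $A_5^t$, so it contains the derived subgroup, which is all of $(2I)^t$.

By (F3), any surjection $F\to2I$ differs from a chosen one by an automorphism and a character $F\to\{\pm1\}$. The two maps then have the same kernel on $W(F)$.

Let $\pi$ consist of these $t$ maps together with $\sigma_1,\dots,\sigma_s$.

**Step 5: part (i).** By Steps 3 and 4, every surjection onto a polyhedral group kills $K$. Every homomorphism to an axial group kills all of $W(F)$. A homomorphism from $F$ to a trackable group lifts to a product of finite subgroups of $S^3$, so it kills $K$ as well.

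**Step 6: part (ii).** The group $W(F)$ maps onto both the perfect group $(2I)^t$ and the 2-group $U$. These have no common nontrivial quotient, so by Goursat's lemma it maps onto $(2I)^t\times U$.

Let $w\in W(F)$ map into $\{\pm1\}^t\times\Phi$. Every homomorphism with image $A_4$, $S_4$ or $A_5$ then kills $w$. All other subgroups of $A_5$ and $S_4$ have commuting squares, so $w\in F_0$. By Step 3, such elements $w$ attain every value in $\{\pm1\}^p$ under $\pi$. The reverse inclusion holds because $\pi(F_0)\le\{\pm1\}^p$.

**Step 7: part (iii).** Let $\phi\colon F\to G$ be a surjection onto a finite group that kills $K$. Apply Lemma 1 to $B=\ker\pi\cap\ker\phi$. If $w\in\ker\delta\cap\ker\pi$, write $w=bw'$ with $b\in B$ and $w'\in W(F)$. Then $\pi(w')=1$, so $w'\in K$ and $\phi(w)=1$. Hence $G$ is a quotient of the finite group $(\delta,\pi)(F)$. □

The map $w\mapsto(\pi(w),wW(F))$ embeds $F_0/K$ in $\{\pm1\}^p\times\mathrm{Sq}(F)/W(F)$. Its image contains the first factor by (ii), and it projects onto a subgroup of finite index in the second. Consequently
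$$F_0/K\cong C_2^p\times\mathbb Z^\tau,\quad\text{with torsion subgroup }(F_0\cap W(F))/K.\tag{5}$$

### A.4 Proofs of Section 3.1 (Classification)

*Proof of Theorem 1.* **Equivalence of (a), (b) and (c).** Each of the three conditions makes every two-generated section of $G$ admissible. For (a) and (b), this is Lemma 4. For (c), apply Lemma 4 after noting that a two-generated section is a quotient of a two-generated subgroup.

Proposition 2 then gives $G=ES$ with $[E,S]=1$. By (F3), $G$ is a quotient of $(2I)^r\times S$, so it is trackable by Lemma 3. This proves (a), and with it (c) and the Sylow condition in (b). Finally,
$$G/Z(G)\cong E/Z(E)\times S/Z(S)=A_5^r\times S/Z(S),$$
and Lemma 3 gives the embedding in (b).

**The identities.** Take $k=2$, with free generators $x,y$, and put $\Gamma=F/K$. By Equation 5, $\Gamma$ has a finitely generated abelian subgroup of finite index, so it is finitely presented. Its sixtieth powers lie in this subgroup and therefore commute.

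We remove inverses by the classical group-of-fractions argument of Ore. Call a word *positive* if it contains no inverses. Let $\Gamma^+$ be the group on $x,y$ defined by all equations between positive words that hold in $\Gamma$. For positive $u,v$, the relation $u^{60}v^{60}=v^{60}u^{60}$ gives
$$u^{-1}v=(u^{59}v^{60})(v^{59}u^{60})^{-1}\quad\text{in }\Gamma^+.$$
Hence the elements $uv^{-1}$ with $u,v$ positive form a subgroup, which is all of $\Gamma^+$. If $uv^{-1}$ is trivial in $\Gamma$, then $u=v$ is a defining relation of $\Gamma^+$. So $\Gamma^+=\Gamma$. Since $\Gamma$ is finitely presented, finitely many of these relations $u_j=v_j$ already present it. They form our list.

**Equivalence with (d).** If $G$ is trackable, every homomorphism $F\to G$ factors through $\Gamma$ by Proposition 3(i), which gives (d). If (d) holds, every two-generated subgroup of $G$ is a finite quotient of $\Gamma$. It is trackable by Proposition 3(iii), which gives (c). □

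*Proof of Corollary 1.* Let $T_0$ be the greatest length of a word in the list. By (d), there are an index $j$ and tokens $\kappa,\kappa'$ with $u_j(\kappa,\kappa')\ne v_j(\kappa,\kappa')$. Let $\omega,\omega'$ spell these two products from right to left. If $\rho(\Sigma^*)$ is finite, it is a finite group of block rotations and hence trackable. It therefore satisfies $u_j=v_j$, so $\rho(\omega)=\rho(\omega')$. □

*Proof of Corollary 2.* Sufficiency follows from Lemma 1, since $A_5$ and $S_4$ are subgroups of $\mathrm{SO}(3)$.

Conversely, a finite section $G$ of a power of $\mathrm{SO}(3)$ is a section of some $A_5^r\times S_4^s\times D$, with $D$ a product of cyclic and dihedral groups. By Lemma 4(i), $W(G)$ contains no normal subgroup of $G$ of prime order, so $W(G)\cap Z(G)=1$. Hence $G$ embeds in $G/Z(G)\times G/W(G)$. Squares commute in the second factor. Since $G$ is trackable, Theorem 1(b) gives the required embedding of the first. □

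### A.5 Proof of Theorem 2 (Exact Saturation Width)

*Proof.* Put $c=\min(n_{\mathbb C},k)$.

**Step 1: sufficiency.** By Proposition 3(i) and (iii), every trackable group with $k$ generators is a finite section of $\mathrm{SO}(2)^k\times\mathrm{SO}(3)^{\tau-k}\times(S^3)^p$. Place $c$ of the $\mathrm{SO}(2)$ factors in complex blocks, and give each $S^3$ factor its own quaternionic block.

The remaining $\tau-c$ factors are subgroups of $\mathrm{SO}(3)$. They fit two to a block, because $\mathrm{SO}(4)\to\mathrm{SO}(3)\times\mathrm{SO}(3)$ is surjective with finite kernel. By Proposition 1, Equation 1 suffices.

**Step 2: the extremal group.** Let $G_k=F/(K\,\mathrm{Sq}(F_0))$, with quotient map $\phi$. By Equation 5, this group is finite and
$$\phi(F_0)\cong C_2^{\,p+\tau},\qquad\phi(F_0\cap W(F))\cong C_2^{\,p}.\tag{6}$$
It is trackable by Proposition 3(iii).

Suppose that a layer with layout $(n_{\mathbb C},n_{\mathbb H})$ tracks $G_k$. By Proposition 1 and the freeness of $F$, the map $\phi$ factors through a homomorphism $\rho\colon F\to\mathrm{SO}(2)^{n_{\mathbb C}}\times\mathrm{SO}(4)^{n_{\mathbb H}}$ with finite image.

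Lift each quaternionic block to a pair of homomorphisms $F\to S^3$, which again have finite images. Let $n_2$ count the blocks in which both images are axial, and let $n_1=n_{\mathbb H}-n_2$ count the others.

**Step 3: counting signs.** Axial coordinates and complex blocks kill $F_0\cap W(F)$, while polyhedral coordinates map it into $\{\pm1\}$. Its image is therefore contained in $\{\pm I\}$ on each of the $n_1$ blocks and is trivial elsewhere. By Equation 6,
$$n_1\ge p.$$

**Step 4: counting generators.** Since $F_0\le\mathrm{Sq}(F)$, an axial coordinate maps $F_0$ into a circle subgroup containing $-1$. On each of the $n_2$ blocks, the image of $F_0$ is thus abelian with at most two generators.

On each of the $n_1$ blocks, one coordinate takes only the values $\pm1$ on $F_0$. That sign can be moved to the other coordinate without changing the rotation. The image of $F_0$ therefore lies in a circle and is cyclic.

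On the complex blocks together, the image of $F$ is a finite subgroup of an $n_{\mathbb C}$-dimensional torus and has $k$ generators. It and all its subgroups need at most $c$ generators.

Hence $\rho(F_0)$ is a subgroup of a finite abelian group with at most $c+n_1+2n_2$ generators. It maps onto $\phi(F_0)$, so Equation 6 gives
$$c+n_1+2n_2\ge p+\tau.$$
Adding the inequality of Step 3 yields $2n_{\mathbb H}\ge2p+\tau-c$, which is Equation 1. □
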